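\documentclass[12pt]{article}
\usepackage[a4paper, left=2cm, right=2cm, bottom=3cm, top=3cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Prescribing the pathological sampling periods of a linear system on a nilpotent Lie group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the controllable continuous-time linear systems with compact convex control range and purely imaginary spectrum on connected Lie groups with finite semisimple center. We determine which sets occur as the set of sampling periods at which such a system loses controllability. They are exactly the subsets of $(0,\infty)$ that are closed in $\R$ and stable under multiplication by positive integers. All of them occur on one nilpotent group, for one drift whose derivation has square zero.
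\end{abstract}

\section{Introduction}

This paper concerns the discrete-time systems obtained from a linear system
\begin{equation*}
 \Sigma:\ \dot g=\mathcal X(g)+\sum_{j=1}^m u_jX^j(g),\qquad u\in U,
\end{equation*}
on a connected Lie group $G$ by holding the control constant on consecutive intervals of length $T$. Here $U$ is a compact convex neighborhood of $0\in\R^m$. We denote the resulting system by $\Sigma_T$, and call the period $T$ \emph{pathological} if $\Sigma_T$ is not controllable.

Suppose that $G$ has finite semisimple center and that the derivation $\mathcal D$ of the drift has purely imaginary spectrum. Ayala and Da Silva \cite{AD} showed that $\Sigma$ is controllable when its reachable set from the identity is open, and Da Silva \cite{DS} recently treated openness at other initial points. Cavalheiro, Cossich and Santana \cite{CCS} obtained the discrete-time counterpart, following the solvable case in \cite{CSCA}; accessibility conditions are given in \cite{CSV}. One motivation offered in \cite{CCS} is that discretizations of continuous systems belong to its setting. The hypotheses on the group and on the spectrum do pass from $\Sigma$ to $\Sigma_T$. The reach of this application therefore depends on the periods for which the last hypothesis, openness of the reachable set, passes as well.

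On $\R^n$ the answer is classical. By the criterion of Kalman, Ho and Narendra \cite{KHN}, a controllable system can lose controllability only if $T(\lambda-\lambda')\in2\pi i\Z\setminus\{0\}$ for two eigenvalues $\lambda,\lambda'$ of the drift. So the pathological periods lie in finitely many arithmetic progressions, and a nilpotent drift has none. Sontag \cite{So86} found an eigenvalue condition of the same kind for weak controllability of bilinear systems. For general nonlinear systems, \cite{SS,So83,BT} give conditions under which accessibility or reachability survives sufficiently fast sampling. These results suggest that, for discretizations of controllable systems, the openness hypothesis of \cite{CCS} might be replaced by a nonresonance condition, or at least be dropped for almost every period.

We show that neither is possible, and we find all the restrictions that do hold. Our main result is the following: \textit{a set $F\subset(0,\infty)$ is the set of pathological periods of a controllable linear system with purely imaginary spectrum on a group with finite semisimple center if, and only if, $F$ is closed in $\R$ and $nF\subset F$ for every integer $n\geq1$. All these sets occur in a one-parameter family of systems on a fixed nilpotent group, with a fixed drift satisfying $\mathcal D^2=0$ and with $U=[-1,1]^m$.} For instance, the pathological periods in $[1,2)$ can form a Cantor set of positive measure, although every discretization is accessible. The necessity of the conditions follows from standard approximation arguments; the contribution is the construction. Its dimension and number of inputs are very large, and we have not tried to minimize them.

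Several of our tools have precedents. Storing an infinite list in the digits of one real coefficient is a device from analog computation, as in Siegelmann and Sontag \cite{SiS}. Our lower bound uses a storage function in the sense of Willems \cite{W}. The passage from a polynomial system to a linear system on a group is in the spirit of Jouan's equivalence theorem \cite{J}, although here controllability has to be proved on the group and not only on a homogeneous space.

Section 2 fixes the notation and recalls the controllability theorems that we use. Section 3 proves the main result. Section 4 gives examples, including a single-input system on the five-dimensional Heisenberg group whose set of pathological periods is $[1,\infty)$.

\section{Preliminaries}

\subsection{Linear systems and their discretizations}

In the system $\Sigma$, the fields $X^j$ are right-invariant (they need not be independent), and the controls are measurable. The flow $\phi_t$ of $\mathcal X$ consists of automorphisms of $G$, and $(d\phi_t)_e=e^{t\mathcal D}$ for a derivation $\mathcal D$ of the Lie algebra $\mathfrak g$. The solutions satisfy
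\begin{equation}\label{sol}
 \Phi_{t,u}(g)=\Phi_{t,u}(e)\,\phi_t(g).
\end{equation}
We write $\mathcal A_t$ for the set of points reachable from $e$ at time $t$.

\begin{definition}
For $T>0$, the discretization of $\Sigma$ with period $T$ is
\begin{equation*}
 \Sigma_T:\ g_{k+1}=f_{u_k}(g_k),\qquad f_u=\Phi_{T,u},\quad u\in U\hbox{ constant}.
\end{equation*}
A system is controllable if any point can be steered to any other. We set
\begin{equation*}
 F(\Sigma)=\{T>0:\Sigma_T\hbox{ is not controllable}\}.
\end{equation*}
\end{definition}

By (\ref{sol}), $f_u(g)=f_u(e)f_0(g)$ with $f_0=\phi_T$, so $\Sigma_T$ is a discrete-time linear system in the sense of \cite{CCS}. Let $\varphi_T(k,g,u)$, $u\in U^k$, be its solution, and put
\begin{equation*}
 \mathcal R^T_k=\varphi_T(k,e,U^k),\qquad \mathcal R^T=\bigcup_{k\geq1}\mathcal R_k^T.
\end{equation*}
The sets of points reachable from $g$ and controllable to $g$ in $k$ steps are, respectively,
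\begin{equation}\label{RC}
 \mathcal R_k^T\,\phi_{kT}(g)\qquad\hbox{and}\qquad \phi_{-kT}\big((\mathcal R_k^T)^{-1}g\big).
\end{equation}
The system $\Sigma_T$ is \emph{accessible} if the reachable and controllable sets of every point have nonempty interior. Each $\mathcal R^T_k$ is compact, so by (\ref{RC}) and Baire's theorem this is equivalent to $\inte\mathcal R^T\neq\emptyset$.

\subsection{Known conditions for controllability}

A connected Lie group has \emph{finite semisimple center} if all its connected semisimple Lie subgroups have finite center. Nilpotent groups have this property. We consider the hypothesis
\begin{center}
(H)\quad $G$ has finite semisimple center and all eigenvalues of $\mathcal D$ have zero real part.
\end{center}

\begin{theorem}[{\cite[Theorem 1.1]{AD}}]\label{thmAD}
Assume (H). If $e\in\inte\mathcal A_t$ for some $t>0$, then $\Sigma$ is controllable.
\end{theorem}

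The next lemma is the case of the main theorem of \cite{CCS} that we need. For completeness, we deduce it from Theorem \ref{thmAD}.

\begin{lemma}\label{local}
Assume (H). If $e\in\inte\mathcal R_k^T$ for some $k$, then $\Sigma_T$ is controllable.
\end{lemma}

\noindent\textit{Proof:} Let $\Sigma'$ have drift $\mathcal X$, a basis of $\mathfrak g$ as control fields, and a cube centered at $0$ as control range. Its reachable set $\mathcal A'_{kT}$ is a neighborhood of $e$, so $\Sigma'$ is controllable. If the cube is small, then $\mathcal A'_{kT}\subset\mathcal R_k^T$. By (\ref{sol}) and induction, $\mathcal A'_{nkT}\subset\mathcal R^T_{nk}$ for all $n$. Let $g,g'\in G$. Since $\Sigma'$ can wait at $e$, it steers $g$ to $g'$ in time exactly $nkT$ for large $n$. Hence $g'\in\mathcal A'_{nkT}\phi_{nkT}(g)\subset\mathcal R^T_{nk}\phi_{nkT}(g)$. \QEDA

\begin{remark}\label{adrank}
Suppose that (H) holds, that $\mathcal D$ is nilpotent, and that the vectors $\mathcal D^kX^j$, $k\geq0$, span $\mathfrak g$ (the ad-rank condition). By \cite{KHN}, the linearization of $\Sigma_T$ at $e$ is controllable for every $T$. Lemma \ref{local} then gives $F(\Sigma)=\emptyset$.
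\end{remark}

\section{Conditions on the pathological periods}

\begin{definition}
A set $F\subset(0,\infty)$, possibly empty, is admissible if it is closed in $\R$ and $nF\subset F$ for every integer $n\geq1$.
\end{definition}

This section is devoted to the following theorem.

\begin{theorem}\label{main}
\begin{itemize}
\item[1-] If $\Sigma$ is controllable and satisfies (H), then $F(\Sigma)$ is admissible.
\item[2-] There are a simply connected nilpotent Lie group $G$, a linear vector field $\mathcal X$ whose derivation is inner and satisfies $\mathcal D^2=0$, and polynomial maps $X^1,\dots,X^m:[0,5]\to\mathfrak g$ with the following property. For every admissible set $F$ there is $\theta\in[0,5]$ such that
\begin{equation*}
 \Sigma^\theta:\ \dot g=\mathcal X(g)+\sum_{j=1}^mu_jX^j(\theta)(g),\qquad u\in[-1,1]^m,
\end{equation*}
is controllable and $F(\Sigma^\theta)=F$. Moreover, $\Sigma^\theta_T$ is accessible for every $T>0$, and its reachable set $\mathcal R^T$ is open if, and only if, $T\notin F$.
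\end{itemize}
\end{theorem}

We begin with item 1, by arguments of the kind used in \cite{SS,So83,BT}.

\medskip
\noindent\textit{Proof of item 1:} One step of $\Sigma_{nT}$ consists of $n$ steps of $\Sigma_T$. Hence $nF(\Sigma)\subset F(\Sigma)$.

Suppose that $\Sigma_T$ is controllable. By Sard's theorem, for some $k$ the map $\varphi_T(k,e,\cdot)$ is a submersion at a point $u\in U^k$. This is an open condition, so we may take $u\in\inte U^k$. Choose $v\in U^l$ steering $\varphi_T(k,e,u)$ to $e$. The smooth map
\begin{equation*}
 (u',T')\longmapsto\varphi_{T'}\big(l,\varphi_{T'}(k,e,u'),v\big)
\end{equation*}
takes the value $e$ at $(u,T)$, and there it is a submersion with respect to $u'$. By the implicit function theorem, $e\in\inte\mathcal R^{T'}_{k+l}$ for $T'$ near $T$. By Lemma \ref{local}, the set $(0,\infty)\setminus F(\Sigma)$ is open.

We show next that this set is nonempty. Since $\Sigma$ is analytic and controllable, it satisfies the Lie algebra rank condition \cite{SJ}. Let $d=\dim G$. By Krener's construction \cite{Kr}, there are $u^1,\dots,u^d\in U$ such that
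\begin{equation*}
 t=(t_1,\dots,t_d)\longmapsto\Phi_{t_d,u^d}\circ\dots\circ\Phi_{t_1,u^1}(e)
\end{equation*}
has rank $d$ at some $t^0\in(0,\infty)^d$. Follow these controls by a fixed control which steers the image of $t^0$ to $e$. Precede them by the zero control, so that the total duration is a constant $L$. For $t$ in a small closed ball around $t^0$ we get controls $u_t$, continuous in $t$ for the $L^1$ norm, such that $t\mapsto\Phi_{L,u_t}(e)$ is a homeomorphism onto a neighborhood of $e$.

Let $u_{t,k}$ be obtained by averaging $u_t$ over each interval $[iL/k,(i+1)L/k)$. It takes values in $U$, by convexity. As $k\to\infty$, we have $u_{t,k}\to u_t$ in $L^1$, uniformly in $t$. So the continuous maps $t\mapsto\Phi_{L,u_{t,k}}(e)$ converge uniformly to the above homeomorphism. By Brouwer's theorem, their images contain a neighborhood of $e$ for large $k$. Lemma \ref{local} gives $L/k\notin F(\Sigma)$.

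Thus $(0,\infty)\setminus F(\Sigma)$ contains an open interval. Every sufficiently small $T$ has a multiple in that interval, and so is not in $F(\Sigma)$. Therefore $F(\Sigma)$ is closed in $\R$. \QEDA

\medskip
The proof of item 2 has four parts. We first reduce controllability to the existence of a closed path of negative cost in $\R^{11}$. We then encode $F$ in a number $\theta$, and construct a function which detects whether a number is a multiple of $T$. Finally, we choose the costs so that a path of negative cost exists exactly when some positive multiple of $T$ lies outside $F$.

\subsection{Loops and controllability}

Let $\mathcal P$ be the space of real polynomials of degree at most $22$ on $\R^{11}$, and let
\begin{equation*}
 \mathcal P_0=\{P\in\mathcal P:P(0)=0,\ \nabla P(0)=0\}.
\end{equation*}
From now on, $G=\R^{11}\times\mathcal P$ with the product
\begin{equation*}
 (x,w)(x',w')=\big(x+x',\,w(\cdot+x')+w'\big).
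\end{equation*}
This group is simply connected. It is nilpotent, because differentiation lowers the degree. The right-invariant field with value $(b,P)$ at $e$ has value $(b,P(\cdot+x))$ at $(x,w)$.

Let $|\cdot|$ be the Euclidean norm. For a constant $M>0$ to be fixed later, put
\begin{equation*}
 N(x)=|x|^2+|x|^{22},\qquad Q=MN.
\end{equation*}
Let $\phi_t$ be the conjugation by $(0,tQ)$, that is, $\phi_t(x,w)=(x,w+tQ(\cdot+x)-tQ)$. Its derivation is $\mathcal D(b,P)=(0,\partial_bQ)$, so $\mathcal D^2=0$. Given control fields $X^j$, write $\sum u_jX^j=(b_u,P_u)$ and $L_u=Q+P_u$. The system $\Sigma$ becomes
\begin{equation}\label{coord}
 \dot x=b_u,\qquad \dot w=L_u(\cdot+x)-Q,\qquad u\in[-1,1]^m.
\end{equation}

\begin{definition}
A $T$-loop is a control on an interval $[0,kT]$, constant on each $[iT,(i+1)T)$, for which the solution of $\dot x=b_u$, $x(0)=0$, satisfies $x(kT)=0$. Its cost is $\int_0^{kT}L_{u(t)}(x(t))\,dt$.
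\end{definition}

By (\ref{coord}), the cost is the increment of the constant coefficient $w(0)$.

\begin{proposition}\label{lift}
Suppose that the span of $X^1,\dots,X^m$ is $\R^{11}\times\mathcal P_0$, and let $T>0$. Then $\Sigma_T$ is accessible. If some $T$-loop has negative cost, then $\Sigma_T$ is controllable. Otherwise $\mathcal R^T$ is not open, and $\Sigma_T$ is not controllable.
\end{proposition}

\noindent\textit{Proof:} The pairs $(b_u,P_u)$ fill a neighborhood of $0$ in $\R^{11}\times\mathcal P_0$. Let $\Gamma\subset\mathcal P$ be the set of increments of $w$ along $T$-loops. The right-hand side of (\ref{coord}) does not depend on $w$, so $\Gamma$ is an additive semigroup. The controls with $b_u=0$ show that $\Gamma$ contains a neighborhood of $0$ in $\mathcal P_0$, and hence all of $\mathcal P_0$. Thus $\Gamma$ is the preimage of a semigroup $\bar\Gamma\subset\R\times\R^{11}$ under $w\mapsto(w(0),\nabla w(0))$.

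For small $a\in\R^{11}$, use $(b_u,P_u)=(a/T,0)$ for one period and $(-a/T,0)$ for the next. The corresponding element of $\bar\Gamma$ is
\begin{equation*}
 2T\int_0^1\big(Q(ta),\nabla Q(ta)\big)\,dt=2TM\left(\frac{|a|^2}{3}+\frac{|a|^{22}}{23},\ (1+|a|^{20})a\right).
\end{equation*}
So $\bar\Gamma$ contains $(\chi(p),p)$ for all small $p$, where $\chi$ is continuous, even, positive for $p\neq0$, and $O(|p|^2)$. Adding the elements for $p$ and $-p$, and taking multiples, gives $[0,\infty)\times\{0\}\subset\bar\Gamma$. For any $p$ and large $n$ we also have $(n\chi(p/n),p)\in\bar\Gamma$, and $n\chi(p/n)\to0$. It follows that
\begin{equation}\label{half}
 \{w\in\mathcal P:w(0)>0\}\subset\Gamma .
\end{equation}
One more step with $(a/T,0)$ sends $(0,w)$ to $(a,w+w_a)$, where $w_a$ depends continuously on $a$. Hence $\inte\mathcal R^T\neq\emptyset$, and $\Sigma_T$ is accessible.

If some $w\in\Gamma$ has $w(0)<0$, then adding its multiples to (\ref{half}) gives $\Gamma=\mathcal P$. To steer $(x,w)$ to $(x',w')$, move the first component from $x$ to $0$ and then to $x'$, and insert between these two motions a loop which corrects the second component. If there is no such element of $\Gamma$, then $\mathcal R^T$ contains $e$ but none of the points $(0,-\varepsilon)$ with $\varepsilon>0$ constant. \QEDA

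\subsection{Encoding a closed set}

Let $\omega(\tau)=1/(1+\tau^2)$. This function is even and $1$-Lipschitz, and it maps $(0,\infty)$ homeomorphically onto $(0,1)$. For an admissible set $F$, the set
\begin{equation*}
 E=\omega(F)\cup\{0,1\}
\end{equation*}
is a proper compact subset of $[0,1]$.

Use coordinates $(h,y,c,r)$ on $\R^4$. Let $(\epsilon_a,\epsilon_a')$, $a=1,\dots,4$, be the four elements of $\{0,1\}^2$. For $\theta\in[0,5]$ define six maps of $\R^4$:
\begin{align*}
 \psi_0(h,y,c,r)&=\frac1{50}\,(h,\ 6y,\ c,\ r),\\
 \psi_a(h,y,c,r)&=\frac1{50}\Big(h,\ 6(y-ah),\ \frac{c+\epsilon_ah}2,\ \frac{r+\epsilon'_ah}2\Big),\qquad a=1,\dots,4,\\
 \psi_5(h,y,c,r)&=(1,\theta,0,0).
\end{align*}
All of them are $\frac12$-Lipschitz: the last is constant, and the others are linear with Frobenius norm at most $\sqrt{614}/50$. Let $\Lambda^\circ$ be the set of images of $(1,\theta,0,0)$ under the finite, possibly empty, compositions of $\psi_0,\dots,\psi_4$. The set $\Lambda=\Lambda^\circ\cup\{0\}$ is compact, and $\psi_a(\Lambda)\subset\Lambda$ for $a=0,\dots,5$.

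\begin{lemma}\label{code}
For every admissible $F$ there is $\theta\in[0,5]$ with the following properties.
\begin{itemize}
\item[1-] If $(h,y,c,r)\in\Lambda$ and $\sigma\in E$, then $0\leq h\leq1$ and $|r|\leq|y|+|c-h\sigma|$.
\item[2-] If $\sigma\in(0,1)\setminus E$ and $\varepsilon>0$, then some $(h,y,c,r)\in\Lambda^\circ$ satisfies $|y|+|c-h\sigma|<\varepsilon r$.
\end{itemize}
\end{lemma}

\noindent\textit{Proof:} The set $O=\{(c,r)\in(0,1)^2:r<\dist(c,E)\}$ is open and nonempty. List the open squares with rational vertices contained in $O$ as $O_1,O_2,\dots$, each appearing infinitely often. Let $B_0$ be the identity of $[0,1]^2$, and let $B_a(p)=\frac12(p+(\epsilon_a,\epsilon'_a))$ for $a=1,\dots,4$. Every dyadic subsquare of $[0,1]^2$ is the image of $[0,1]^2$ under a composition of $B_1,\dots,B_4$.

We form a sequence of digits $a_0,a_1,\dots$ by concatenating blocks. The $n$-th block is a word in $\{1,\dots,4\}$ whose maps, applied in order, send $[0,1]^2$ into $O_n$, followed by $n$ zeros. Put
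\begin{equation*}
 p_k=B_{a_{k-1}}\circ\dots\circ B_{a_0}(0,0),\qquad \theta_k=\sum_{i\geq0}a_{k+i}6^{-i}\in[0,\tfrac{24}5],\qquad\theta=\theta_0.
\end{equation*}
Then $\theta_{k+1}=6(\theta_k-a_k)$, and $p_k\in O$ whenever $a_k=0$. For any word $a_0',\dots,a'_{k-1}$ in $\{0,\dots,4\}$ we have
\begin{equation*}
 \psi_{a'_{k-1}}\circ\dots\circ\psi_{a'_0}(1,\theta,0,0)=50^{-k}(1,y,c,r),\qquad y=\theta_k+\sum_{i<k}(a_i-a_i')6^{k-i},
\end{equation*}
with $(c,r)=B_{a'_{k-1}}\circ\dots\circ B_{a'_0}(0,0)\in[0,1]^2$.

If this word differs from $a_0,\dots,a_{k-1}$, the last sum is a nonzero multiple of $6$, so $|y|\geq6/5>r$. If the words agree and $a_k\neq0$, then $y=\theta_k\geq1\geq r$. If they agree and $a_k=0$, then $(c,r)=p_k\in O$, so $r<|c-\sigma|$ for all $\sigma\in E$. Multiplying by $50^{-k}$ gives item 1, which is trivial at the point $0$.

For item 2, let $r_0=\frac12\dist(\sigma,E)$, so that $(\sigma,r_0)\in O$. If $a_k$ is the first zero of the $n$-th block, then $p_k\in O_n$ and $\theta_k\leq5\cdot6^{-n}$. Hence $(\theta_k,p_k)$ comes arbitrarily close to $(0,\sigma,r_0)$. For a suitable $k$, the point $50^{-k}(1,\theta_k,p_k)$ has the required property. \QEDA

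\subsection{Detecting the period}

We write the points of $\R^{11}$ as
\begin{equation*}
 x=(\mu,\xi,\eta,s,\tau)\in\R\times\R^4\times\R^4\times\R\times\R,
\end{equation*}
and denote by $\be_\mu,\be_s$ the coordinate vectors of $\mu$ and $s$. Put
\begin{equation*}
 W(x)=(1+|x|^2)^3,\qquad \alpha(\mu)=10\mu^3-15\mu^4+6\mu^5 .
\end{equation*}
Then $\alpha'(\mu)=30\mu^2(1-\mu)^2\geq0$ and $1-\alpha(\mu)=\alpha(1-\mu)$. In the rest of this section, $C$ denotes absolute positive constants. In particular, they do not depend on $T$, $F$ or $\theta$.

For $T>0$ let $\kappa=T/\pi$, and define
\begin{equation*}
 \Theta(s,\tau)=\kappa^6\,\Theta_*\Big(\frac s\kappa,\frac\tau\kappa\Big),\qquad
 \Theta_*(s,\tau)=30\sin\tau\int_0^s\sin^2t\,\sin^2(t-\tau)\cos(6t-3\tau)\,dt .
\end{equation*}

\begin{lemma}\label{theta}
The function $\Theta$ has the following properties.
\begin{itemize}
\item[1-] $\Theta(s+T,\tau)=\Theta(s,\tau)$ and $\Theta(\tau,\tau)\geq\big(\frac12\dist(\tau,T\Z)\big)^6$.
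\item[2-] $|\partial_s\Theta|\leq30|\tau|s^2(s-\tau)^2$, $\ |\partial_s\Theta|\leq CT^5$ and $|\nabla\partial_s\Theta|\leq CT^4$.
\item[3-] $|\nabla\Theta|\leq C|x|^5$, $\ |\Theta(s,\tau)|\leq Cs^2|x|^4$ and $|\Theta(s,\tau)-\Theta(\tau,\tau)|\leq C(s-\tau)^2|x|^4$.
\end{itemize}
\end{lemma}

\noindent\textit{Proof:} As a function of $t$, the product $\sin^2t\,\sin^2(t-\tau)$ has only the frequencies $0,2,4$. So the integrand defining $\Theta_*$ is $\pi$-periodic with mean zero, and $\Theta$ is $T$-periodic in $s$. The substitution $\vartheta=2t-\tau$ gives $\Theta_*(\tau,\tau)=\frac{15}4I_2(\tau)\sin\tau$, where
\begin{equation*}
 I_n(\tau)=\int_{-\tau}^\tau(\cos\vartheta-\cos\tau)^n\cos3\vartheta\,d\vartheta .
\end{equation*}
We have $I_0=\frac23\sin3\tau$, and $I_n'=nI_{n-1}\sin\tau$, $I_n(0)=0$ for $n\geq1$. Hence $I_1=\frac23\sin^3\tau\cos\tau$ and $I_2=\frac4{15}\sin^5\tau$. Thus $\Theta(\tau,\tau)=(\kappa\sin(\tau/\kappa))^6$. Item 1 follows from $\kappa|\sin(\tau/\kappa)|\geq\frac2\pi\dist(\tau,T\Z)$.

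Item 2 is read from the formula
\begin{equation*}
 \partial_s\Theta=30\kappa^5\sin\frac\tau\kappa\,\sin^2\frac s\kappa\,\sin^2\frac{s-\tau}\kappa\,\cos\frac{6s-3\tau}\kappa .
\end{equation*}
Each term of $\partial_\tau\partial_s\Theta$ has the factor $\kappa^4$ and keeps at least four of these five sines. So $|\partial_\tau\partial_s\Theta|\leq C(|s|+|\tau|)^4$. Since $\Theta(0,\tau)=0$, integrating this bound and the first bound of item 2 with respect to $s$ gives item 3. \QEDA

\medskip
The next estimate is the only point of the lower bound at which we use that the control is constant over a whole period.

\begin{lemma}\label{clock}
Every path $x:[0,T]\to\R^{11}$ with constant velocity satisfies
\begin{equation*}
 \left|\int_0^T\alpha(\mu)\,\partial_s\Theta(s,\tau)\,dt\right|\leq C\,\|\dot x-\be_s\|_\infty\int_0^T\mu^2s^2(s-\tau)^2\,W(x)\,dt .
\end{equation*}
\end{lemma}

\noindent\textit{Proof:} Let $\nu=\|\dot x-\be_s\|_\infty$ and $\beta(\mu)=\mu^2(1+\mu^2)^2$, so that $|\alpha|+|\alpha'|\leq C\beta$. If $\nu\geq1/4$, the inequality holds between the integrands, by item 2 of Lemma \ref{theta} and $(1+\mu^2)^2|\tau|\leq W$.

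Suppose that $\nu<1/4$, and let $\bar\beta=\max_{[0,T]}\beta(\mu(t))$. By periodicity,
\begin{equation*}
 \int_0^T\alpha(\mu(0))\,\partial_s\Theta(s(0)+t,\tau(0))\,dt=0.
\end{equation*}
On $[0,T]$ we have $|\alpha(\mu(t))-\alpha(\mu(0))|\leq C\bar\beta\nu T$. The points $(s(t),\tau(t))$ and $(s(0)+t,\tau(0))$ are at distance at most $2\nu T$. By item 2 of Lemma \ref{theta}, the left-hand side of the statement is at most
\begin{equation}\label{upper}
 C\nu\bar\beta\,(T^7+T^6).
\end{equation}

For polynomials $q_1,\dots,q_4$ in $t$ of degree at most $6$,
\begin{equation*}
 \prod_{i=1}^4\max_{[0,T]}|q_i|\leq\frac CT\int_0^T|q_1q_2q_3q_4|\,dt .
\end{equation*}
Indeed, we may rescale to $T=1$, and then the integral is continuous and positive on the compact product of the four unit spheres. Apply this to $\beta(\mu)$, $s^2$, $(s-\tau)^2$ and $1+s^2$, whose product is at most $\mu^2s^2(s-\tau)^2W$. Since $\dot s\geq1/2$ and $\dot s-\dot\tau\geq1/2$, both $\max|s|$ and $\max|s-\tau|$ are at least $T/4$. Therefore
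\begin{equation*}
 \bar\beta\,T^5(1+T^2)\leq C\int_0^T\mu^2s^2(s-\tau)^2W\,dt .
\end{equation*}
Together with (\ref{upper}) and $T^7+T^6\leq2T^5(1+T^2)$, this proves the lemma. \QEDA

\subsection{Construction of the system}

The variables have the following roles. The vectors $\xi$ and $\eta$ are two registers, used alternately to iterate the maps $\psi_a$, and $\mu$ selects the register that can be rewritten at no cost. The variable $\tau$ holds a number to be tested against $F$, and $s$ is a clock that runs from $0$ to $\tau$.

For a constant $K>0$ to be fixed below, and with $\eta=(h,y,c,r)$, put
\begin{equation*}
 \Pi(x)=K\mu^2s^2(s-\tau)^2W,\qquad \rho(\eta,\tau)=y^6+\big(c(1+\tau^2)-h\big)^6-(r/8)^6 .
\end{equation*}
Let $b_1=\be_s$, and let $(b_j,\ell_j)$, $j=2,\dots,m$, be the pairs in the following table, the last row being the pair of index $m$.
\begin{center}
\renewcommand{\arraystretch}{1.45}
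\begin{tabular}{c|l|l}
type & $b_j$ & $\ell_j$\\ \hline
I & $\pm$ each coordinate vector of $\xi$ & $K(1-\mu)^2|x|^2W$\\
II & $\pm$ each coordinate vector of $(\eta,s,\tau)$ & $K\mu^2|x|^2W$\\
III & $\be_\mu$, for $a=0,\dots,5$ & $\alpha'(\mu)\big(32|\eta-\psi_a(\xi)|^6+Ks^2W\big)$\\
IV & $-\be_\mu$, for $a=0,\dots,5$ & $\alpha'(\mu)\big(32|\xi-\psi_a(\eta)|^6+Ks^2W\big)$\\
V & $-\be_\mu$ & $\alpha'(\mu)\big(|\xi|^6+K(s-\tau)^2W+\rho(\eta,\tau)\big)$\\
VI & $0$ & $N$, and $N+x^\gamma$ for each $2\leq|\gamma|\leq22$\\
VII & $\be_\mu-\be_s$ & $2MN-m\Pi-\sum_{i=2}^{m-1}\ell_i$
\end{tabular}
\end{center}
Here $x^\gamma$ is the monomial with multi-index $\gamma$. The polynomials $\Pi$ and $\ell_j$ belong to $\mathcal P_0$, and their coefficients are polynomials in $\theta$, which enters through $\psi_5$. The system $\Sigma^\theta$ is (\ref{coord}) with the control fields
\begin{equation*}
 X^1=\tfrac12(b_1,-\Pi),\qquad X^j=\tfrac12(b_j,\Pi+\ell_j),\quad j=2,\dots,m.
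\end{equation*}
The fields of type VI span $\{0\}\times\mathcal P_0$, and the $b_j$ span $\R^{11}$. So Proposition \ref{lift} applies.

Put $v_j=(1+u_j)/2$, so that $v$ ranges over $[0,1]^m$. The last row of the table was chosen so that $\sum_{j\geq1} b_j=0$ and $\frac12(m\Pi+\sum_{j\geq2}\ell_j)=Q$. Consequently
\begin{equation}\label{cost}
 \dot x=\sum_{j\geq1}v_jb_j,\qquad L_u=\Big(1-v_1+\sum_{j\geq2}v_j\Big)\Pi+\sum_{j\geq2}v_j\ell_j .
\end{equation}

In the next two propositions, $F$ is admissible and $\theta$ is given by Lemma \ref{code}.

\begin{proposition}\label{negative}
For any $K,M>0$ and any $T\in(0,\infty)\setminus F$, some $T$-loop has negative cost.
\end{proposition}

\noindent\textit{Proof:} Apply item 2 of Lemma \ref{code} with $\sigma=\omega(T)$ and $\varepsilon=\omega(T)/8$. We get $\eta^*=(h,y,c,r)\in\Lambda^\circ$ with $|y|+|c(1+T^2)-h|<r/8$. In particular, $\rho(\eta^*,T)<0$. There is a sequence $\zeta_0=0,\zeta_1,\dots,\zeta_n=\eta^*$ in which each term is the image of the preceding one under some $\psi_a$, starting with $\psi_5$. Repeating $\psi_5$ if necessary, we may assume that $n$ is odd.

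For $j\geq2$, we can move $x$ by any positive multiple of $b_j$ in a whole number of periods, by choosing $v_j\in(0,1]$ suitably and setting the other $v_i$ to zero. By (\ref{cost}), such a move costs nothing if $\Pi$ and $\ell_j$ vanish along it. Hence the following operations cost nothing:
\begin{itemize}
\item changing $(\eta,s,\tau)$ arbitrarily when $\mu=0$ (type II);
\item changing $\xi$ arbitrarily when $\mu=1$ and $s=0$ (type I);
\item moving $\mu$ from $0$ to $1$ when $s=0$ and $\eta=\psi_a(\xi)$ for some $a$ (type III);
\item moving $\mu$ from $1$ to $0$ when $s=0$ and $\xi=\psi_a(\eta)$ for some $a$ (type IV).
\end{itemize}
Starting from $x=0$, set $\tau=T$ and $\eta=\zeta_1$, and move $\mu$ to $1$. Then set $\xi=\zeta_2$, move $\mu$ to $0$, set $\eta=\zeta_3$, and so on. Since $n$ is odd, we arrive at $\mu=1$ and $\eta=\eta^*$. Now set $\xi=0$.

Next use $v=(1,0,\dots,0)$ for one period. Then $L_u=0$, and $s$ moves from $0$ to $T=\tau$. Move $\mu$ from $1$ to $0$ with the pair of type V. Along this move $\Pi=0$, and its cost is
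\begin{equation*}
 \rho(\eta^*,T)\int_0^1\alpha'(\mu)\,d\mu=\rho(\eta^*,T)<0.
\end{equation*}
Finally, return $(\eta,s,\tau)$ to $0$ at no cost. \QEDA

\begin{proposition}\label{positive}
There are $K,M>0$, independent of $F$ and $\theta$, such that for every $T\in F$ all $T$-loops have nonnegative cost.
\end{proposition}

\noindent\textit{Proof:} Let $\Psi(\xi)=\dist(\xi,\Lambda)^6$. Since $0\in\Lambda$, we have $\dist(\xi,\Lambda)\leq|\xi|$. Consider the locally Lipschitz function
\begin{equation*}
 S(x)=(1-\alpha(\mu))\,\Psi(\xi)+\alpha(\mu)\big(\Psi(\eta)+\Theta(s,\tau)\big).
\end{equation*}
It suffices to prove that, for every initial point and every constant control,
\begin{equation}\label{diss}
 S(x(T))-S(x(0))\leq\int_0^TL_u(x(t))\,dt,
\end{equation}
because the left-hand sides add up to zero along a loop.

The function $S$ is smooth in $(\mu,s,\tau)$, and $\partial_\mu S=\alpha'(\mu)(\Psi(\eta)+\Theta(s,\tau)-\Psi(\xi))$. For a vector $b=(b^\mu,b^\xi,b^\eta,b^s,b^\tau)$ put
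\begin{equation*}
 \Delta(x,b)=6|1-\alpha(\mu)|\,|\xi|^5|b^\xi|+6|\alpha(\mu)|\,|\eta|^5|b^\eta|+b^\mu\partial_\mu S+b^s\partial_sS+b^\tau\partial_\tau S .
\end{equation*}
This expression is subadditive and positively homogeneous in $b$. The distance to $\Lambda$ is $1$-Lipschitz, so for almost every $t$
\begin{equation}\label{deriv}
 \frac d{dt}S(x(t))\leq\Delta(x,\dot x)\leq v_1\,\alpha(\mu)\partial_s\Theta+\sum_{j\geq2}v_j\Delta(x,b_j).
\end{equation}
We claim that, if $K$ and then $M$ are chosen large enough,
\begin{equation}\label{point}
 \Delta(x,b_j)\leq\ell_j(x)\qquad\hbox{for all }x\in\R^{11}\hbox{ and }j\geq2.
\end{equation}

\textit{Types I and II.} We have $|1-\alpha(\mu)|\leq C(1-\mu)^2(1+|x|)^3$ and $|\alpha(\mu)|\leq C\mu^2(1+|x|)^3$. Also $|\nabla\Theta|\leq C|x|^5$ and $(1+|x|)^3|x|^5\leq C|x|^2W$. So (\ref{point}) holds once $K$ exceeds an absolute constant.

\textit{Types III and IV.} The map $\psi_a$ is $\frac12$-Lipschitz and sends $\Lambda$ into itself. Hence $\dist(\eta,\Lambda)\leq\frac12\dist(\xi,\Lambda)+|\eta-\psi_a(\xi)|$. By convexity of the sixth power,
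\begin{equation*}
 \Psi(\eta)\leq\tfrac12\Psi(\xi)+32|\eta-\psi_a(\xi)|^6 .
\end{equation*}
The same holds with $\xi$ and $\eta$ exchanged. By Lemma \ref{theta}, $|\Theta|\leq Ks^2W$ for large $K$. Since $\alpha'\geq0$ and $\Delta(x,\pm\be_\mu)=\pm\partial_\mu S$, we obtain (\ref{point}).

\textit{Type V.} Here we use that $T\in F$. Let $nT$ be a point of $T\Z$ closest to $\tau$. Since $F$ is admissible, $|n|T\in F\cup\{0\}$, and so $\omega(nT)\in E$. Let $(\bar h,\bar y,\bar c,\bar r)$ be a point of $\Lambda$ closest to $\eta=(h,y,c,r)$. By item 1 of Lemma \ref{code},
\begin{equation*}
 |\bar r|\leq|\bar y|+|\bar c-\bar h\,\omega(nT)|\leq|\bar y|+|\bar c-\bar h\,\omega(\tau)|+\dist(\tau,T\Z).
\end{equation*}
Each barred coordinate is within $\Psi(\eta)^{1/6}$ of the unbarred one. Using $0<\omega\leq1$ and item 1 of Lemma \ref{theta}, we get
\begin{equation*}
 |r|\leq|y|+|c(1+\tau^2)-h|+4\,\Psi(\eta)^{1/6}+2\,\Theta(\tau,\tau)^{1/6}.
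\end{equation*}
The coefficients on the right add up to $8$. So $|r|/8$ is at most the largest of $|y|$, $|c(1+\tau^2)-h|$, $\Psi(\eta)^{1/6}$ and $\Theta(\tau,\tau)^{1/6}$. Taking sixth powers gives
\begin{equation*}
 -\Psi(\eta)-\Theta(\tau,\tau)\leq\rho(\eta,\tau).
\end{equation*}
Moreover $\Psi(\xi)\leq|\xi|^6$, and $\Theta(\tau,\tau)-\Theta(s,\tau)\leq K(s-\tau)^2W$ for large $K$, by Lemma \ref{theta}. Adding these three inequalities and multiplying by $\alpha'(\mu)$ gives (\ref{point}).

We now fix an absolute constant $K$ which meets the above requirements and exceeds the constant of Lemma \ref{clock}.

\textit{Type VI.} Here $\Delta(x,0)=0$, and $\ell_j\geq0$ because $|x^\gamma|\leq N$ for $2\leq|\gamma|\leq22$.

\textit{Type VII.} By item 3 of Lemma \ref{theta}, $\Delta(x,b_m)\leq|\partial_\mu S|+|\partial_sS|\leq C(|x|^8+|x|^{10})\leq CN$. The polynomial $m\Pi+\sum_{i=2}^{m-1}\ell_i$ lies in $\mathcal P_0$ and does not depend on $M$. Its coefficients are bounded for $\theta\in[0,5]$, so its absolute value is at most $CN$. Hence (\ref{point}) holds for a large absolute constant $M$. This proves the claim.

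Finally, $b_1=\be_s$ and $\|b_j\|_\infty\leq1$ for all $j$, so $\|\dot x-\be_s\|_\infty\leq1-v_1+\sum_{j\geq2}v_j$. By Lemma \ref{clock} and the choice of $K$,
\begin{equation*}
 v_1\int_0^T\alpha(\mu)\partial_s\Theta\,dt\leq\Big(1-v_1+\sum_{j\geq2}v_j\Big)\int_0^T\Pi(x)\,dt .
\end{equation*}
Integrating (\ref{deriv}) and using this estimate, (\ref{point}) and (\ref{cost}), we obtain (\ref{diss}). \QEDA

\medskip
\noindent\textit{Proof of item 2 of Theorem \ref{main}:} Fix $K$ and $M$ as in Proposition \ref{positive}. This determines the drift and the polynomial maps $\theta\mapsto X^j(\theta)$. Given an admissible $F$, take $\theta$ from Lemma \ref{code}. By Proposition \ref{lift}, every $\Sigma_T^\theta$ is accessible. If $T\notin F$, Propositions \ref{lift} and \ref{negative} show that $\Sigma^\theta_T$ is controllable, and so $\mathcal R^T=G$ is open. If $T\in F$, Propositions \ref{lift} and \ref{positive} show that $\mathcal R^T$ is not open and that $\Sigma^\theta_T$ is not controllable. Since $F\neq(0,\infty)$, some discretization is controllable, and therefore so is $\Sigma^\theta$. \QEDA

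\begin{remark}
In the systems $\Sigma^\theta$, the vectors $\mathcal D^kX^j$ span $\R^{11}\times\{w:w(0)=0\}$, which has codimension one in $\mathfrak g$. Thus, for a nilpotent drift, the ad-rank condition excludes all pathological periods (Remark \ref{adrank}), while its failure by a single dimension allows every admissible set. The group, the drift, the control range and the span of the control fields do not depend on $\theta$, so these data cannot predict the pathological periods. We do not know whether every admissible set occurs for a single-input system.
\end{remark}

\section{Examples}

\begin{example}
Let $Y\subset[1,2)$ be compact. The set $F=\bigcup_{n\geq1}nY$ is admissible, because the union is locally finite, and $F\cap[1,2)=Y$. If $Y$ is a Cantor set, then $F$ is nowhere dense and has the same Hausdorff dimension as $Y$. So the pathological periods can form a nowhere dense set of any dimension in $[0,1]$, or one of positive measure.

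The set of composite integers is also admissible. Hence there is a system such that, for integers $n\geq2$, the discretization $\Sigma_n$ is controllable exactly when $n$ is prime.
\end{example}

The discretization considered in \cite{CCS} has period $1$. Our last example shows that it can fail to inherit an open reachable set already in dimension five.

\begin{example}
On $\R^4$ consider the linear map $Ax=(x_2,x_3,x_4,0)$ and the symplectic form
\begin{equation*}
 \Omega(x,x')=10(x_4x_1'-x_3x_2'+x_2x_3'-x_1x_4')+x_4x_3'-x_3x_4'.
\end{equation*}
The product $(x,z)(x',z')=(x+x',z+z'+\Omega(x,x'))$ makes $\R^4\times\R$ a Heisenberg group. Since $\Omega(Ax,x')+\Omega(x,Ax')=0$, the maps $\phi_t(x,z)=(e^{tA}x,z)$ are automorphisms. Taking the right-invariant field of the fourth coordinate vector as control field, we get the linear system
\begin{equation*}
 \Sigma:\quad\dot x_1=x_2,\quad\dot x_2=x_3,\quad\dot x_3=x_4,\quad\dot x_4=u,\quad\dot z=u(10x_1+x_3),\qquad|u|\leq1.
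\end{equation*}
It is controllable, its derivation is nilpotent, and $F(\Sigma)=[1,\infty)$.
\end{example}

\noindent\textit{Proof:} By Remark \ref{adrank}, every discretization of the $x$-system is controllable. Its trajectories from $0$ to $0$ correspond, through $y=x_1$, to the compactly supported $C^3$ piecewise quartic functions with knots in $T\Z$ and $|y^{(4)}|\leq1$. Integrating by parts, the increment of $z$ is
\begin{equation*}
 J(y)=\int\big(10(y'')^2-(y''')^2\big)\,dt.
\end{equation*}
Such trajectories can be scaled down and concatenated. So $\Sigma_T$ is controllable if $J$ takes both signs, and it is not controllable if $J\geq0$.

We use the standard Fourier description of cardinal splines \cite{Sch}. Let $\mathsf B_n$ be the B-spline of degree $n$ with integer knots. Then $y(t)=\sum_ka_k\mathsf B_4(t/T-k)$ for a finitely supported real sequence $(a_k)$, which is arbitrary up to scaling. Put $\hat a(\vartheta)=\sum a_ke^{ik\vartheta}$ and $\lambda=\cos\vartheta$. The identity $\mathsf B_n'=\mathsf B_{n-1}-\mathsf B_{n-1}(\cdot-1)$ and Parseval's formula give
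\begin{equation*}
 \int(y^{(j)})^2dt=\frac{T^{1-2j}}{2\pi}\int_{-\pi}^\pi|\hat a|^2(2-2\lambda)^j\,\mathsf E_{4-j}\,d\vartheta,
 \qquad \mathsf E_n=\sum_ke^{ik\vartheta}\int\mathsf B_n(t)\mathsf B_n(t-k)\,dt.
\end{equation*}
Here $\mathsf E_1=(2+\lambda)/3$ and $\mathsf E_2=(16+13\lambda+\lambda^2)/30$. Therefore
\begin{equation*}
 J(y)=\frac1{6\pi T^5}\int_{-\pi}^\pi|\hat a|^2(2-2\lambda)^2q_T(\lambda)\,d\vartheta,\qquad
 q_T(\lambda)=T^2(16+13\lambda+\lambda^2)-2(1-\lambda)(2+\lambda).
\end{equation*}
For $T\geq1$ we have $q_T\geq q_1=3(1+\lambda)(4+\lambda)\geq0$ on $[-1,1]$, so $J\geq0$. For $T<1$ we have $q_T(1)=30T^2>0$ and $q_T(-1)=4(T^2-1)<0$. Taking for $|\hat a|^2$ small multiples of Fej\'er kernels of high order, centered at $0$ and at $\pi$, we obtain both signs. Hence $F(\Sigma)=[1,\infty)$, and $\Sigma$ is controllable because $\Sigma_{1/2}$ is. \QEDA

\begin{thebibliography}{99}

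\bibitem{AD} AYALA, V.; DA SILVA, A. \emph{Controllability of linear systems on Lie groups with finite semisimple center.} SIAM J. Control Optim., v. 55, (2017). arXiv:1601.00458.

\bibitem{BT} BOURDIN, L.; TR\'ELAT, E. \emph{Robustness under control sampling of reachability in fixed time for nonlinear control systems.} arXiv:2006.10983, (2020).

\bibitem{CCS} CAVALHEIRO, T. M.; COSSICH, J. A. N.; SANTANA, A. J. \emph{Controllability of discrete-time linear systems on Lie groups with finite semisimple center.} arXiv:2308.02991, (2023).

\bibitem{CSCA} CAVALHEIRO, T. M.; SANTANA, A. J.; COSSICH, J. A. N.; AYALA, V. \emph{Controllability of discrete-time linear systems on solvable Lie groups.} arXiv:2302.00145, (2023).

\bibitem{CSV} CAVALHEIRO, T. M.; SANTANA, A. J.; VISCOVINI, E. C. \emph{An accessibility condition for discrete-time linear systems on Lie groups.} arXiv:2406.16237, (2024).

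\bibitem{DS} DA SILVA, A. \emph{Open reachable sets and control sets for linear control systems on Lie groups.} arXiv:2612.26591, (2026).

\bibitem{J} JOUAN, P. \emph{Equivalence of control systems with linear systems on Lie groups and homogeneous spaces.} ESAIM: Control Optim. Calc. Var., v. 16, (2010).

\bibitem{KHN} KALMAN, R. E.; HO, Y. C.; NARENDRA, K. S. \emph{Controllability of linear dynamical systems.} Contributions to Differential Equations, v. 1, (1963).

\bibitem{Kr} KRENER, A. J. \emph{A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems.} SIAM J. Control, v. 12, (1974).

\bibitem{Sch} SCHOENBERG, I. J. \emph{Cardinal Spline Interpolation.} SIAM, (1973).

\bibitem{SiS} SIEGELMANN, H. T.; SONTAG, E. D. \emph{Analog computation via neural networks.} Theoret. Comput. Sci., v. 131, (1994).

\bibitem{So83} SONTAG, E. D. \emph{Remarks on the preservation of various controllability properties under sampling.} In: Mathematical Tools and Models for Control, Systems Analysis and Signal Processing, v. 3, CNRS, (1983).

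\bibitem{So86} SONTAG, E. D. \emph{An eigenvalue condition for sampled weak controllability of bilinear systems.} Systems Control Lett., v. 7, (1986).

\bibitem{SS} SONTAG, E. D.; SUSSMANN, H. J. \emph{Accessibility under sampling.} Proc. 21st IEEE Conference on Decision and Control, (1982).

\bibitem{SJ} SUSSMANN, H. J.; JURDJEVIC, V. \emph{Controllability of nonlinear systems.} J. Differential Equations, v. 12, (1972).

\bibitem{W} WILLEMS, J. C. \emph{Dissipative dynamical systems. Part I: General theory.} Arch. Rational Mech. Anal., v. 45, (1972).

\end{thebibliography}
\end{document}
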